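\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hank}{Hank}
\DeclareMathOperator{\Toep}{Toep}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\tail}{tail}

\begin{document}
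\title[Limits of tests for series correlation]{Sharp Limits for Tests of Series Correlation That Allow Arbitrary Predetermined Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A model-free test for series correlation should keep its level however the regressors depend on the past, and it should have power at every fixed design. We determine when these requirements are compatible, for a fixed number $p$ of regressors and known bounds on the error covariance and kurtosis. A stationary error process can be detected consistently if and only if $p$ does not exceed a Hankel rank of its autocovariances. Otherwise the worst-case power of every test is at most its size, at every sample size and even with Gaussian errors. In particular, AR($k$) and MA($k$) errors are detectable exactly when $p\le k+1$. For autoregressive or moving average correlation at lag $\tau$, the minimax detection rate is $n^{-1/2}$ if $p\le\tau$ and $n^{-1/4}$ if $p=\tau+1$, and detection is impossible if $p\ge\tau+2$. For fixed $p$ the least favorable designs are explosive. With $p$ proportional to $n$, we give an impossibility example whose design is well conditioned and has only one regressor that depends on the past.
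\end{abstract}
\maketitle

\section{Introduction}

Checking the errors for series correlation is a routine step in regression analysis. Consider the linear model
\begin{equation}\label{model}
y_t=x_t'\beta+\eps_t,\qquad t=1,\dots,n,
\end{equation}
with $x_t\in\R^p$, design matrix $\X=(x_1,\dots,x_n)'$ and response vector $y$. When $\X$ is nonrandom and $p$ is fixed, least squares removes only a bounded number of directions from the errors. The residual autocorrelations then detect correlation of order $n^{-1/2}$, whatever the design may be. In time series applications, however, the regressors are often only \emph{predetermined}: $x_t$ may react to $\eps_1,\dots,\eps_{t-1}$ in an unknown way.

The test of Durbin and Watson \cite{DW} can be misleading under such feedback, as Nerlove and Wallis \cite{NW} pointed out. Durbin \cite{Durbin}, Breusch \cite{Breusch}, Godfrey \cite{Godfrey} and Bercu and Pro\"{\i}a \cite{BP} developed corrected tests, under stability conditions on the dynamics. Yin \cite{Yin} observed that lag dependence is hard to assess in practice, and proposed \emph{model-free} tests, intended for fixed and random designs with $p/n\to c\in[0,1)$ and no model for the regressors. Their null distributions are derived with $\X$ treated as a constant matrix. This leaves open how far any test can be model-free once feedback is allowed.

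Several results show that feedback can damage least squares itself. Nielsen \cite{Nielsen} and Phillips and Magdalinos \cite{PM} study vector autoregressions with a common explosive root. There a linear combination of the regressors is a filter of \emph{future} errors, and least squares is inconsistent. Chen, Qian, Rakhlin and Zhivotovskiy \cite{CQRZ} prove that nontrivial scale-invariant bounds for self-normalized martingales exist with one adaptive regressor but not with two; see also Kot{\l}owski \cite{Kot}. Mikusheva and S{\o}lvsten \cite{MS} find inconsistency when $p$ is proportional to $n$. These results do not say which error processes can be distinguished from white noise by an arbitrary test. Nor does the zero-power phenomenon of Kr\"amer \cite{Kramer}, which concerns autocorrelation tending to the boundary of stationarity.

The present paper settles that question for stationary alternatives and fixed $p$, given known bounds on the error covariance and kurtosis. We require a test to keep its level for all predetermined regressors, and we measure its power at the worst fixed design. For AR(1) errors, the order of the smallest detectable autocorrelation is
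\[
n^{-1/2}\quad\text{if }p=1,\qquad n^{-1/4}\quad\text{if }p=2,
\]
and no test has power above its size if $p\ge3$. For a general stationary process, the critical number of regressors is the rank of a Hankel matrix. The lower bounds extend the forward-filter mechanism of \cite{Nielsen,PM}. They produce data that follow a regression with white noise errors and feedback, and also follow, exactly or to any accuracy, a regression \emph{on the same regressors} with correlated errors and no feedback. The matching upper bounds rest on a new inequality for residual autocovariances, which holds under all feedback rules, linear or not.

\section{Limits of tests for series correlation in the linear regression model}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $v_{\le t}=(v_1,\dots,v_t)'$. The $p$-th largest singular value of a matrix is $\sv_p$, taken to be zero if there are fewer than $p$. For a sequence $g=(g_0,g_1,\dots)$ let
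\[
\Hank_m(g)=(g_{i+j})_{i,j=0}^m,\qquad \Toep_m(g)=(g_{|i-j|})_{i,j=0}^m,
\]
and let $\Hank(g)$ be the infinite Hankel matrix. Put $\delta=(1,0,0,\dots)$. Let $V_t\subset\R^t$ be the column space of the first $t$ rows of $\X$, let $\Pi_t$ be the orthogonal projection on $V_t$, and let $R_t=I_t-\Pi_t$ be the residual maker at time $t$. We call $h_t=(\Pi_t)_{tt}$ the \emph{sequential leverage}.

As in \cite{Yin}, the error covariance has bounded spectral norm and the fourth moments are finite. We fix known bounds $K\ge2$ and $M_4\ge3$.

\begin{description}
\item[Null class $\cN$] Model \eqref{model} holds for some $\beta$. For some filtration $(\cG_t)$, $x_t$ is $\cG_{t-1}$-measurable and $\eps_t$ is $\cG_t$-measurable. For some constant $\sigma^2\in(0,K]$,
\[
\E(\eps_t\mid\cG_{t-1})=0,\qquad \E(\eps_t^2\mid\cG_{t-1})=\sigma^2,\qquad \E(\eps_t^4\mid\cG_{t-1})\le M_4\sigma^4 .
\]
In the subclass $\cN_G$, $\eps_t$ is $N(0,\sigma^2)$ and independent of $\cG_{t-1}$.
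\item[Alternative class $\cA(\gamma)$] The design $\X$ is nonrandom and $y=\X\theta+e$ for some $\theta$, where $e=\Toep_{n-1}(\gamma)^{1/2}\zeta$. The entries of $\zeta$ are independent, with mean zero, variance one and fourth moments at most $M_4$. In the subclass $\cA_G(\gamma)$, $\zeta$ is Gaussian and $\X$ has rank $p$.
\end{description}
Throughout, $\gamma_j=(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)\cos(j\omega)\,d\omega$, where the spectral density $f$ is even, satisfies $0\le f\le K$, and is not almost everywhere constant. We always take $n\ge p$. A test is a measurable function $\varphi(\X,y)\in[0,1]$, and
\[
\size(\varphi)=\sup_{\cN}\E\varphi,\qquad \pow(\varphi,\gamma)=\inf_{\cA(\gamma)}\E\varphi .
\]
The same quantities over the Gaussian subclasses are $\size_G\le\size$ and $\pow_G\ge\pow$. All our lower bounds hold for these subclasses, and all our tests work for the full classes.

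\subsection{Series correlation of a given order}

Fix a lag $\tau\ge1$. For $0<|\rho|\le1/4$, let $\gamma^\rho$ denote either of the sequences
\[
\text{(MA)}\quad \gamma_0=1,\ \gamma_\tau=\rho;\qquad\qquad
\text{(AR)}\quad \gamma_{j\tau}=\rho^j\quad(j\ge0),
\]
all other terms being zero. Both spectral densities lie in $[1/2,5/3]$.

\begin{thm}\label{th:rate}
Fix $p$, $\tau$ and $\alpha\in(0,1/2)$. There are constants $C,\kappa>0$ and tests $\varphi_n$, none depending on $\rho$, such that $\size(\varphi_n)\le\alpha$ and the following hold for every $n$.
\begin{itemize}
\item[(a)] If $p\le\tau$, then $\pow(\varphi_n,\gamma^\rho)\ge1-\alpha$ whenever $|\rho|\ge Cn^{-1/2}$. Every test $\varphi$ satisfies $\pow_G(\varphi,\gamma^\rho)\le\size_G(\varphi)+C\sqrt n\,|\rho|$.
\item[(b)] If $p=\tau+1$, then $\pow(\varphi_n,\gamma^\rho)\ge1-\alpha$ whenever $|\rho|\ge Cn^{-1/4}$. Every test $\varphi$ satisfies $\pow_G(\varphi,\gamma^\rho)\le\size_G(\varphi)+C\sqrt n\,\rho^2$.
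\item[(c)] If $p\ge\tau+2$, every test $\varphi$ satisfies $\pow_G(\varphi,\gamma^\rho)\le\size_G(\varphi)$.
\item[(d)] For any $p$, if $|\rho|\ge Cn^{-1/2}$, then $\E\varphi_n\ge1-\alpha$ under each law in $\cA(\gamma^\rho)$ whose design satisfies $\sum_{t=1}^nh_t\le\kappa n$.
\end{itemize}
\end{thm}

Part (d) locates the difficult designs. Let $S_t=\sum_{i\le t}x_ix_i'$, and suppose that $S_{t_0}$ is invertible. For $t>t_0$ we have $1-h_t=\det S_{t-1}/\det S_t$, and hence $\sum_th_t\le t_0+\log(\det S_n/\det S_{t_0})$. Thus, for fixed $p$ and $t_0$, the usual rate is lost only at designs whose determinant grows at least exponentially.

\subsection{A portmanteau test and general stationary errors}

\begin{definition}
For fixed $p$, the sequence $\gamma$ is {\bf detectable} if there are tests with $\size(\varphi_n)\to0$ and $\pow(\varphi_n,\gamma)\to1$. It is {\bf hidden} if $\pow_G(\varphi,\gamma)\le\size_G(\varphi)$ for every $n$ and every test $\varphi$.
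\end{definition}

Define
\[
r(\gamma)=\min_{\|f\|_\infty\le s\le K}\rank\Hank(\gamma-s\delta)\ \in\{1,2,\dots,\infty\}.
\]

\begin{thm}\label{th:rank}
Fix $p$. If $p\le r(\gamma)$, then $\gamma$ is detectable. If $p>r(\gamma)$, then $\gamma$ is hidden. A single sequence of tests, depending only on $p$, $K$ and $M_4$, detects every detectable $\gamma$.
\end{thm}

\begin{cor}\label{cor}
Let $\gamma$ be the autocovariance sequence of a stationary AR$(k)$ or MA$(k)$ process of exact order $k\ge1$, with $f\le K$. Then $\gamma$ is detectable if $p\le k+1$ and hidden if $p\ge k+2$.
\end{cor}

\begin{proof}
We show that $\Hank(\gamma-s\delta)$ has rank $k+1$ for every $s>0$. In the MA case, the matrix vanishes outside its leading block of order $k+1$. That block is anti-triangular with $\gamma_k\ne0$ on the antidiagonal.

In the AR case, $\gamma_j=\sum_{l=1}^k\phi_l\gamma_{j-l}$ for $j\ge1$, where $\phi_k\ne0$ and $\gamma_{-j}=\gamma_j$. Let $H_0,H_1,\dots$ be the columns. Then $H_j-\sum_l\phi_lH_{j-l}$ is zero for $j>k$ and equals $s\phi_k\delta$ for $j=k$. So $H_0,\dots,H_{k-1},\delta$ span the column space. Suppose that $\sum_{j<k}c_jH_j$ is a multiple of $\delta$. Then $\mu_i=\sum_{j<k}c_j\gamma_{i+j}$ vanishes for $i\ge1$. The relations $\mu_i=\sum_l\phi_l\mu_{i-l}$ for $i=k,\dots,1$ give $\mu_0=\dots=\mu_{1-k}=0$. This says that $\Toep_{k-1}(\gamma)c=0$, so $c=0$.
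\end{proof}

\subsection{Many regressors, and discussion of Yin's statistic}

Let $\hat\rho_1$ be the lag-one autocorrelation of the least squares residuals and let $P_1$ be the lag matrix. The first-order statistic of \cite[Section 2.2]{Yin} is
\[
T_1=\frac{\sqrt n}{\sigma_{10}}\Big(\hat\rho_1-\frac{\tr P_1R_n}{n-p}\Big).
\]
Here $\sigma_{10}$ depends on $\X$ and on the fourth cumulant of the errors, which is zero below. All that we use about $\sigma_{10}$ is that it is bounded by an absolute constant when $p\le n/2$; this is immediate from its definition. Let $\gamma^*_0=1$ and $\gamma^*_j=-4^{-j}$ for $j\ge1$. This is an ARMA(1,1) sequence with spectral density in $[1/3,7/5]$.

\begin{thm}\label{th:many}
\begin{itemize}
\item[(a)] Let $p/n\to c\in(0,1)$. If $f$ is bounded away from zero and $\sum_jj\gamma_j^2<\infty$, then $\pow_G(\varphi,\gamma)\le\size_G(\varphi)+o(1)$, uniformly over all tests $\varphi$.
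\item[(b)] Let $\ell\ge2$ divide $n$ and let $p=n/\ell+1$. There is a law in $\cN_G$ that is exactly a mixture of laws in $\cA_G(\gamma^*)$. All its regressors but one are nonrandom. The second moments of the entries of $\X$ are bounded in terms of $\ell$ alone, and so is the condition number of $\X$ after its columns are scaled to unit length.
\item[(c)] There is an absolute constant $\ell_0$ such that, under the null law in (b) with any $\ell=\ell_n\ge\ell_0$, we have $T_1\to-\infty$ in probability as $n\to\infty$.
\end{itemize}
\end{thm}

The choice $\ell=n$ gives $p=2$, and a fixed $\ell$ gives $p/n\to1/\ell$. Part (c) does not contradict the fixed-design theory of \cite{Yin}. It shows that this theory does not extend to predetermined regressors, and part (b) shows that no other statistic can be both valid for them and consistent at all fixed designs.

\section{Examples and lower bounds}

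\subsection{Feedback that imitates series correlation}\label{sec:hide}

We prove that $\gamma$ is hidden if $p>r(\gamma)$. Put $r=p-1\ge1$. Choose $s\in[\|f\|_\infty,K]$ such that $U=s\delta-\gamma$ satisfies $\rank\Hank(U)\le r$. The densities $f$ and $s-f$ are nonnegative and not almost everywhere zero, so their Toeplitz matrices are positive definite. Take independent vectors
\[
e\sim N(0,\Toep_{n-1}(\gamma)),\qquad u\sim N(0,\Toep_{n-1}(U)),
\]
and set $\eps=e+u$. Then $\eps\sim N(0,sI_n)$.

The first $r+1$ columns of $\Hank(U)$ are linearly dependent. Solving for the last column that occurs in a dependence, and shifting the index, gives numbers $b_0,\dots,b_{r-1}$ with
\[
U_{j+r}=\sum_{i=0}^{r-1}b_iU_{j+i}\qquad\text{for all }j\ge0.
\]
Define $L:\R^n\to\R^{n-r}$ by $(Lv)_t=v_{t-r}-\sum_{i=0}^{r-1}b_iv_{t-i}$ for $r<t\le n$, and let $w=Lu$. Then
\begin{equation}\label{eq:orth}
\Cov(w_t,\eps_{t+j})=U_{j+r}-\sum_{i=0}^{r-1}b_iU_{j+i}=0\qquad(j\ge0).
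\end{equation}
Since all the variables are jointly Gaussian, $\eps_t$ is independent of
\[
\cG_{t-1}=\sigma(\eps_i,\ i<t;\ w_i,\ i\le t).
\]

\emph{Case (1): $b_0\ne0$.} A vector $v$ is determined by $v_{\le r}$ and $Lv$, and $v_t$ is computed from $v_{\le r}$ and the entries of $Lv$ up to time $t$. Let $v^{(i)}$ solve $Lv^{(i)}=0$ with $v^{(i)}_{\le r}$ equal to the $i$-th unit vector. Let $z$ solve $Lz=w$ with $z_{\le r}=0$. Put
\[
\X=(v^{(1)},\dots,v^{(r)},z),\qquad y=\eps .
\]
The first $r$ columns are nonrandom and $z_t$ is $\cG_{t-1}$-measurable. Hence the law of $(\X,y)$ belongs to $\cN_G$, with $\beta=0$. On the other hand, $u=\sum_{i\le r}u_iv^{(i)}+z$, so that
\[
y=\X\theta+e,\qquad \theta=(u_1,\dots,u_r,1)'.
\]
Both $\X$ and $\theta$ are functions of $u$, which is independent of $e$. Also, $\X$ has rank $p$ almost surely, because $z_{r+1}=-w_{r+1}/b_0\ne0$. Conditionally on $u$, the law of $(\X,y)$ therefore belongs to $\cA_G(\gamma)$. For every test,
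\[
\pow_G(\varphi,\gamma)\le\E\varphi(\X,y)\le\size_G(\varphi).
\]

\emph{Case (2): $b_0=0$.} Let $L_b$ be the operator obtained by replacing $b_0$ by $b\ne0$. Let $\X_b(\cdot)$ be the map from $w$ to the design defined in Case (1) for $L_b$. The law of $(\X_b(Lu),\eps)$ belongs to $\cN_G$, by \eqref{eq:orth}. The law of $(\X_b(L_bu),\eps)$ is a mixture of laws in $\cA_G(\gamma)$, by the second half of Case (1).

The total variation distance between these two laws is at most that between the centered Gaussian vectors $(Lu,\eps)$ and $(L_bu,\eps)$. The first vector is nondegenerate, because $L$ has full row rank and $u,e$ are independent and nondegenerate. The covariance matrix of the second converges to that of the first as $b\to0$. Hence the distance tends to zero, with $n$ fixed, and again $\pow_G(\varphi,\gamma)\le\size_G(\varphi)$. \qed

\begin{remark}\label{rem:K}
A bound on $\sigma^2$ is indispensable. If $\cN_G$ allows all variances, then every $\gamma$ is hidden as soon as $p\ge2$. To see this, take all $b_i=0$ and let $\xi\sim N(0,sI_n)$ be independent of $e$. If $u=\xi-e$, then $(\X_b(Lu),e+u)$ has a null law, with $\cG_t=\sigma(e,\xi_{\le t})$. If $u=\xi$, then $(\X_b(L_bu),e+u)$ has a mixture of alternative laws. The two laws of $(e,u)$ are within $\E|e|/\sqrt s$ in total variation. Let $b\to0$ and then $s\to\infty$.
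\end{remark}

\subsection{The lower bounds in Theorem \ref{th:rate}}

Suppose that the spectral densities of $\gamma$ and $\tilde\gamma$ lie in $[f_0,K]$ with $f_0>0$. The Kullback--Leibler divergence between the two Gaussian error laws is then at most a constant times $\|\Toep_{n-1}(\gamma-\tilde\gamma)\|_F^2\le2n|\gamma-\tilde\gamma|^2$. Applying Pinsker's inequality at each $(\X,\theta)$ gives
\begin{equation}\label{eq:tv}
\pow_G(\varphi,\gamma)\le\pow_G(\varphi,\tilde\gamma)+C(f_0,K)\sqrt n\,|\gamma-\tilde\gamma| .
\end{equation}
The same comparison applies to $\tilde\gamma=\delta$, whose fixed-design laws lie in $\cN_G$. This proves the lower bound in (a).

For (b), let $U_{j\tau}=(-\rho)^j$, with all other terms zero, and let $\tilde\gamma=2\delta-U$. Its spectral density lies in $[1/3,7/5]$. Since $U_{j+\tau}=-\rho U_j$ for all $j\ge0$, we have $r(\tilde\gamma)\le\tau$. Thus $\tilde\gamma$ is hidden when $p=\tau+1$. It agrees with $\gamma^\rho$ at all lags below $2\tau$, and $|\gamma^\rho-\tilde\gamma|\le3\rho^2$. Now apply \eqref{eq:tv}.

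For (c), the rank computation in the proof of Corollary \ref{cor} gives $r(\gamma^\rho)=\tau+1$, so Section \ref{sec:hide} applies. \qed

\subsection{Proof of Theorem \ref{th:many}}

(a) Let $\tilde\gamma_j=(1-j/(p-1))_+\gamma_j$. Its spectral density is a Fej\'er mean of $f$, so it obeys the same upper and lower bounds as $f$, and it is nonconstant for large $p$. Only $p-1$ columns of $\Hank(\tilde\gamma-K\delta)$ can be nonzero, so $\tilde\gamma$ is hidden. By dominated convergence,
\[
n|\gamma-\tilde\gamma|^2\le\frac n{p-1}\sum_j\min\Big(1,\frac j{p-1}\Big)j\gamma_j^2\to0,
\]
and \eqref{eq:tv} completes the proof.

(b) Use Section \ref{sec:hide} with $s=2$, $U_j=4^{-j}$ and $w_t=u_{t-1}-u_t/4$, but restart the recursion every $\ell$ observations. Precisely, split $\{1,\dots,n\}$ into $p-1$ consecutive blocks of length $\ell$, and let $t_k$ be the first point of block $k$. Let $v^{(k)}$ equal $(1,4,\dots,4^{\ell-1})$ on block $k$ and zero elsewhere. Put $z_{t_k}=0$, and put $z_t=4(z_{t-1}-w_t)$ at all other times. Since $u_t=4(u_{t-1}-w_t)$, we have
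\[
u=\sum_{k=1}^{p-1}u_{t_k}v^{(k)}+z .
\]
Take $\X=(v^{(1)},\dots,v^{(p-1)},z)$ and $y=\eps$. As in Case (1), the law of $(\X,y)$ lies in $\cN_G$ and is a mixture of laws in $\cA_G(\gamma^*)$. The bound on second moments is clear.

The normalized vectors $v^{(k)}$ are orthonormal. Each has an entry of at least $4^{-\ell}$ at the time $t_k$, where $z$ vanishes. So the projection of $z$ on their span has squared length at most $(1-16^{-\ell})|z|^2$. This bounds the condition number.

(c) Condition on $u$. The residual vector is $e-\Pi_ne$, and $|\Pi_ne|^2$ has mean at most $2p$ and variance at most $8p$. Moreover, $|e|^2/n\to1$ and $e'P_1e/n\to-1/4$ in probability, while $|\tr P_1R_n|=|\tr P_1\Pi_n|\le p$. When $p/n$ is below a small absolute constant, it follows that
\[
\hat\rho_1-\frac{\tr P_1R_n}{n-p}=-\frac14+O\big(\sqrt{p/n}\big)+o_P(1),
\]
with an absolute implied constant. Since $p/n=1/\ell+1/n$ and $\sigma_{10}$ is bounded, the claim follows. \qed

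\section{A general inequality for residual autocovariances}

\subsection{Background}

Hankel ranks are a classical way to read the order of a linear system from its covariances; see Akaike \cite{Akaike}. Here the feedback need not be linear or stationary, and the rank restriction has to be found in a single sample path. We use the sequential residual makers $R_t$, as in the recursive residuals of Brown, Durbin and Evans \cite{BDE}, because $R_t$ is known before $\eps_t$ is drawn.

The idea is as follows. Suppose that null data look like a fixed-design regression with autocovariances $\gamma$. Then the time-reversed sequence $\gamma-\sigma^2\delta$ must nearly belong to $V_t$ for most $t$, and hence so must its shifts. If these shifts occupy all $p$ dimensions of $V_t$, none is left for the difference between the true and the apparent errors.

\subsection{Assumptions and results}

Fix integers $m\ge1$ and $q\ge2m$, and $\alpha\in(0,1)$. Let $n\ge8(q+1)$ and $N=\lfloor n/2\rfloor$. Constants denoted by $B$ or $C$ depend only on $p,m,q,\alpha,K,M_4$. In this section $\sum_t$ means $\sum_{t=N+1}^n$, and $\delta$ is also used for its truncation to $\R^{q+1}$.

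For a vector $v$ of length at least $N$, define $c(v)\in\R^{q+1}$ by $c_j(v)=N^{-1}\sum_{i=j+1}^Nv_iv_{i-j}$. The residual autocovariances of the first half of the sample are
\[
\hat\gamma=c(R_Ny_{\le N}).
\]
Write $\gamma_{[q]}=(\gamma_0,\dots,\gamma_q)$ and $\tail_q(\gamma)=(\sum_{j>q}\gamma_j^2)^{1/2}$. For $g=(g_0,\dots,g_q)$ and $t>N$, let $g^{(t)}=(0,\dots,0,g_q,\dots,g_0)'\in\R^t$, and put
\[
a_t(g)=\langle R_tg^{(t)},y_{\le t}\rangle,\qquad d_t(g)=|R_tg^{(t)}|,\qquad D(g)=\sum_td_t(g)^2 .
\]
Note that $a_t(g)$ and $\hat\gamma$ are unchanged when an element of $V_n$ is added to $y$.

\begin{definition}
For $\eta\ge0$, let $\cC(\eta)$ be the event that there exists $\theta\in\R^p$ such that $e=y-\X\theta$ satisfies, for all $g\in\R^{q+1}$, $u\in V_n$ and $|j|\le q$,
\begin{align}
&\Big|\sum_t\big\{a_t(g)e_t-\langle R_tg^{(t)},\hat\gamma^{(t)}\rangle\big\}\Big|\le(B+\eta\sqrt n)\,D(g)^{1/2},\label{c1}\\
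&\Big|\sum_ta_t(g)u_t\Big|^2\le B^2\sum_td_t(g)^2u_t^2,\label{c2}\\
&\sum_t\big\{a_t(g)^2+d_t(g)^2e_t^2\big\}\le B^2D(g),\qquad |e|^2\le B^2n,\label{c3}\\
&\Big|\sum_{i:\ 1\le i,\,i+j\le N}e_iu_{i+j}\Big|\le B|u_{\le N}| .\label{c4}
\end{align}
\end{definition}

This event depends only on the data and increases with $\eta$. It is semialgebraic in $(\X,y,\eta)$ by the Tarski--Seidenberg theorem, and hence measurable. The first lemma fixes $B$ and shows that fixed-design data pass this check.

\begin{lemma}\label{lm:alt}
There is $B$ such that, for every $\gamma$ and every law in $\cA(\gamma)$, with probability at least $1-\alpha$ the event $\cC(\tail_q(\gamma))$ occurs and $|\hat\gamma-\gamma_{[q]}|\le B/\sqrt n$.
\end{lemma}

For $g\in\R^{q+1}$ define
\begin{align*}
\Phi(g)&=\max\Big\{\sqrt{D(g)/n},\ \sv_p(\Hank_m(g)),\ \lambda_{\max}(\Toep_m(g))\Big\},\\
\Delta(g)&=\min_{0\le s\le K}\Phi(g-s\delta).
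\end{align*}

\begin{thm}\label{th:ineq}
There is $C_1$ such that, under every law in $\cN$, the following holds with probability at least $1-\alpha$. For every $\eta\ge0$ for which $\cC(\eta)$ occurs,
\[
\Delta(\hat\gamma)\le\Phi(\hat\gamma-\sigma^2\delta)\le C_1n^{-1/2}+14\sqrt{m+1}\,\eta .
\]
\end{thm}

\subsection{Proof of Lemma \ref{lm:alt}}

We take the true $\theta$ and use two elementary facts. First, for nonrandom $v$ and $A$,
\begin{equation}\label{eq:mom}
\E(v'e)^2\le K|v|^2,\qquad \Var(e'Ae)\le(M_4+2)K^2\|A\|_F^2 .
\end{equation}
Second, let $\hat Q$ be a random nonnegative quadratic form on a space of dimension $k$, and let $Q$ be a quadratic form with $\E\hat Q\le Q$. Then $\hat Q\le(k/\alpha')Q$ on the whole space with probability at least $1-\alpha'$. Indeed, $\hat Q$ vanishes almost surely on the kernel of $Q$. In a $Q$-orthonormal basis of a complement, its largest eigenvalue is at most its trace, whose mean is at most $k$. It therefore suffices to bound second moments at each fixed argument, and then to take a union bound over finitely many events.

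By \eqref{eq:mom}, $\E a_t(g)^2\le Kd_t(g)^2$ and $\E e_t^2\le K$. The sum in \eqref{c4} has second moment at most $K|u_{\le N}|^2$. This gives \eqref{c3} and \eqref{c4}, with some constant $C$ in place of $B$. The case $j=0$ of \eqref{c4} gives $|\Pi_Ne_{\le N}|\le C$, whence $|\hat\gamma-c(e)|\le C|e|/N\le C/\sqrt n$. By \eqref{eq:mom}, $\E|c(e)-\gamma_{[q]}|^2\le C/n$. Thus $|\hat\gamma-\gamma_{[q]}|\le C/\sqrt n$ with the required probability.

For \eqref{c1}, write $\sum_ta_t(g)e_t=e'Ae$. Row $t>N$ of $A$ is $R_tg^{(t)}$ padded with zeros, and the other rows vanish. Then $\|A\|_F^2=D(g)$, so $|e'Ae-\E e'Ae|\le CD(g)^{1/2}$ for all $g$ with the required probability. Moreover,
\[
\E e'Ae=\sum_t\langle R_tg^{(t)},(\gamma_{t-1},\dots,\gamma_0)'\rangle .
\]
This differs from $\sum_t\langle R_tg^{(t)},\hat\gamma^{(t)}\rangle$ by at most $\sqrt{nD(g)}\,\{|\hat\gamma-\gamma_{[q]}|+\tail_q(\gamma)\}$, which gives \eqref{c1}.

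For \eqref{c2}, let $G$ range over the $(q+1)\times p$ matrices, and let $\psi_t=R_t(Gx_t)^{(t)}$, padded with zeros. If $t'<t$, then $\psi_{t'}$, viewed in $\R^t$, is orthogonal to $V_t$. Hence
\[
\langle\psi_t,\psi_{t'}\rangle=\langle(Gx_t)^{(t)},\psi_{t'}\rangle=0\qquad\text{for }t'<t-q,
\]
because the supports are disjoint. It follows that
\[
\E\Big\langle\sum_t\psi_t,e\Big\rangle^2\le K\Big|\sum_t\psi_t\Big|^2\le K(2q+1)\sum_t|\psi_t|^2 .
\]
Both sides are quadratic forms in $G$, so the second fact applies. For $u=\X\vartheta$ and $G=g\vartheta'$ we have $\psi_t=u_tR_tg^{(t)}$, which gives \eqref{c2}. Finally, take $B$ larger than all the constants above. \qed

\subsection{Proof of Theorem \ref{th:ineq}}

We use the inequality of Dubins and Savage \cite{DS}. If $\xi_t$ are square-integrable martingale differences with conditional variances $\nu_t$, then for all $A,b>0$,
\begin{equation}\label{eq:DS}
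P\Big(\sum\xi_t\ge A+b\sum\nu_t\Big)\le\frac1{1+Ab}.
\end{equation}

Put $g=\hat\gamma-\sigma^2\delta$ and $\psi_t=R_tg^{(t)}$, and let $\psi_{tt}$ be the last entry of $\psi_t$. We omit the argument $g$ from $a_t$, $d_t$ and $D$. The vector $g$ is $\cG_N$-measurable, so $\psi_t$ is $\cG_{t-1}$-measurable for $t>N$.

Each coordinate of $N\{c(\eps)-\sigma^2\delta\}$ is a sum of martingale differences with bounded variances. Hence, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:E1}
|c(\eps)-\sigma^2\delta|\le C/\sqrt n,\qquad |\eps|^2\le Cn .
\end{equation}
Since $|\hat\gamma_j|\le c_0(\eps)$, this event implies $|g|\le C_0$ for a constant $C_0$. When applying \eqref{eq:DS}, we replace $g$ by zero on the $\cG_N$-event $\{|g|>C_0\}$. This ensures square integrability and changes nothing on \eqref{eq:E1}.

When $\cC(\eta)$ occurs, let $e$ be any vector that satisfies its conditions, and put $u=\eps-e$. Then $u\in V_n$, and $|u|^2\le Cn$ by \eqref{c3} and \eqref{eq:E1}. None of the exceptional events in the proof depends on $\eta$ or $e$. The rest of the proof has three steps.

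\subsubsection{Step 1: The vectors $g^{(t)}$ nearly lie in $V_t$}

The martingale differences $d_t^2(\eps_t^2-\sigma^2)$ have conditional variances at most $M_4K^2C_0^2d_t^2$. By \eqref{eq:DS} with $b=1$ and $A=4/\alpha$, with probability at least $1-\alpha/4$,
\begin{equation}\label{eq:E2}
\sum_td_t^2\eps_t^2\le C(1+D).
\end{equation}
Next, $\bar a_t=a_t-\psi_{tt}\eps_t$ is $\cG_{t-1}$-measurable. Therefore
\[
\xi_t=a_t\eps_t-\sigma^2\psi_{tt}=\bar a_t\eps_t+\psi_{tt}(\eps_t^2-\sigma^2)
\]
are martingale differences, with conditional variances
\[
\nu_t\le2K\bar a_t^2+2M_4K^2d_t^2\le4Ka_t^2+4Kd_t^2\eps_t^2+2M_4K^2d_t^2 .
\]
Under \eqref{c3} and \eqref{eq:E2}, we have $\sum_t\nu_t\le C'(1+D)$ for a constant $C'$. Apply \eqref{eq:DS} with $b=1/(4C')$ and $A=16C'/\alpha$. Outside a further event of probability at most $\alpha/4$, the occurrence of $\cC(\eta)$ implies
\begin{equation}\label{eq:E3}
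\sum_t\xi_t\le C+D/4 .
\end{equation}

From now on the argument is deterministic. Since $R_t$ is a projection,
\begin{align*}
D&=\sum_t\langle\psi_t,g^{(t)}\rangle=\sum_t\big\{\langle\psi_t,\hat\gamma^{(t)}\rangle-\sigma^2\psi_{tt}\big\}\\
&=\sum_t\big\{\langle\psi_t,\hat\gamma^{(t)}\rangle-a_te_t\big\}+\sum_t\xi_t-\sum_ta_tu_t .
\end{align*}
By \eqref{c2}, \eqref{c3}, \eqref{eq:E2} and $u_t^2\le2\eps_t^2+2e_t^2$, the last sum is at most $C\sqrt{1+D}$ in absolute value. With \eqref{c1} and \eqref{eq:E3}, we obtain
\[
D\le\eta\sqrt{nD}+C\sqrt{1+D}+C+D/4\le n\eta^2+C+3D/4 .
\]
Thus
\begin{equation}\label{eq:D}
D\le C+4n\eta^2 .
\end{equation}
This gives the required bound for the first term of $\Phi(g)$.

\subsubsection{Step 2: The Toeplitz restriction}

By \eqref{c4} with $j=0$, we have $|\Pi_Ne_{\le N}|\le B$, so $|\hat\gamma-c(e)|\le C/\sqrt n$. Expanding $\eps=e+u$ and using \eqref{c4} for the cross terms gives
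\[
|c_j(\eps)-c_j(e)-c_j(u)|\le2B|u|/N\le C/\sqrt n .
\]
Together with \eqref{eq:E1}, these bounds yield
\begin{equation}\label{eq:gu}
|g+c(u)|\le C/\sqrt n .
\end{equation}
The matrix $\Toep_m(c(u))$ is $N^{-1}$ times the Gram matrix of zero-padded shifts of $u_{\le N}$, so it is nonnegative definite. Therefore $\lambda_{\max}(\Toep_m(g))\le C/\sqrt n$.

\subsubsection{Step 3: The Hankel restriction}

The set $\{N+1,\dots,n-m\}$ has at least $n/4$ elements. Each of the two inequalities
\begin{equation}\label{eq:good}
\sum_{j=0}^md_{t+j}^2\le\omega^2:=\frac{12(m+1)D}{n},\qquad
\sum_{i=0}^qu_{t-i}^2\le\frac{12(q+1)|u|^2}{n}
\end{equation}
fails for at most one third of these $t$, by Markov's inequality. Fix a $t$ for which both hold.

Let $F$ be the $t\times(m+1)$ matrix whose column $j=0,\dots,m$ consists of the first $t$ entries of $g^{(t+j)}$. Its entry in row $t-i$ and column $j$ is $g_{i+j}$, read as zero if $i+j>q$. So $F$ is supported on its last $q+1$ rows, and it contains $\Hank_m(g)$ with the rows reversed. Restriction to the first $t$ coordinates maps $V_{t+j}$ onto $V_t$. Column $j$ is therefore within $d_{t+j}$ of $V_t$. Writing $\varsigma=\sv_p(\Hank_m(g))$, we have
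\[
\sv_p(F)\ge\varsigma,\qquad \|R_tF\|\le\omega .
\]

Suppose that $\varsigma>2\omega$, and let $W$ be the span of the first $p$ left singular vectors of $F$. A unit vector $v\in W$ equals $Fz$ for some $z$ with $|z|\le1/\varsigma$. Hence $|R_tv|\le1/2$ and $|\Pi_tv|^2\ge3/4$. Since $\dim V_t\le p=\dim W$, the map $\Pi_t:W\to V_t$ is a bijection whose singular values are at least $\sqrt3/2$. The same is true of its adjoint, the orthogonal projection from $V_t$ to $W$. Now $u_{\le t}\in V_t$, and $W$ is supported on the last $q+1$ coordinates. By \eqref{eq:good},
\[
|u_{\le N}|^2\le|u_{\le t}|^2\le\frac43\sum_{i=0}^qu_{t-i}^2\le C .
\]
Then $|c(u)|\le C/n$, and \eqref{eq:gu} gives $|g|\le C/\sqrt n$. In particular, $\varsigma\le C/\sqrt n$.

In all cases, therefore, $\varsigma\le2\omega+C/\sqrt n$. By \eqref{eq:D} and $2\sqrt{48}<14$, this is at most $C/\sqrt n+14\sqrt{m+1}\,\eta$. All three terms of $\Phi(g)$ have now been bounded. \qed

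\subsection{The tests}

Let $\varphi^{m,q,\alpha}$ reject when
\[
\Delta(\hat\gamma)>2C_1n^{-1/2}\qquad\text{and}\qquad
\cC\Big(\frac{\Delta(\hat\gamma)}{28\sqrt{m+1}}\Big)\text{ occurs}.
\]
For $n<8(q+1)$, let it never reject.

\begin{lemma}\label{lm:test}
This test has size at most $\alpha$. There is $C_2$ such that, for $n\ge8(q+1)$, it rejects with probability at least $1-\alpha$ under every law in $\cA(\gamma)$ whose design satisfies
\begin{equation}\label{eq:sep}
\Delta(\gamma_{[q]})\ge\max\big\{C_2n^{-1/2},\ 56\sqrt{m+1}\,\tail_q(\gamma)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
On the event of Theorem \ref{th:ineq}, the second condition for rejection gives $\Delta(\hat\gamma)\le C_1n^{-1/2}+\Delta(\hat\gamma)/2$. This contradicts the first condition, which proves the size bound.

The function $\sqrt{D(\cdot)/n}$ is a seminorm bounded by $|\cdot|$. So $\Delta$ is Lipschitz, with a constant depending only on $m$. If $C_2$ is large, then on the event of Lemma \ref{lm:alt},
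\[
\Delta(\hat\gamma)\ge\Delta(\gamma_{[q]})/2>2C_1n^{-1/2},\qquad
\frac{\Delta(\hat\gamma)}{28\sqrt{m+1}}\ge\tail_q(\gamma).
\]
Since $\cC(\eta)$ increases with $\eta$, the test rejects.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{th:rate}}

Take $\varphi_n=\varphi^{m,q,\alpha}$ with $m=\tau$ and $q=k\tau$, where $k\ge2$. We have $\tail_q(\gamma^\rho)\le2\cdot4^{1-k}\rho^2$. Choose $k$, depending only on $\tau$ and $K$, so that
\begin{equation}\label{eq:tail}
56\sqrt{\tau+1}\,\tail_q(\gamma^\rho)\le\rho^2/(2K)\qquad\text{for all }|\rho|\le1/4 .
\end{equation}

Let $g=\gamma^\rho_{[q]}-s\delta$. If $s<1/2$, then $\lambda_{\max}(\Toep_\tau(g))\ge1-s>1/2$. Now let $1/2\le s\le K$. The singular values of $\Hank_\tau(g)$ are $|\rho|$, repeated $\tau-1$ times, together with those of
\[
\begin{pmatrix}1-s&\rho\\ \rho&\gamma^\rho_{2\tau}\end{pmatrix}.
\]
The determinant of this matrix is $-\rho^2$ in the MA case and $-s\rho^2$ in the AR case. Its norm lies between $|\rho|$ and $K$, so its smaller singular value is at least $\rho^2/(2K)$. Hence, for every design,
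\[
\Delta(\gamma^\rho_{[q]})\ge|\rho|\quad\text{if }p\le\tau,\qquad
\Delta(\gamma^\rho_{[q]})\ge\frac{\rho^2}{2K}\quad\text{if }p=\tau+1 .
\]
Lemma \ref{lm:test} and \eqref{eq:tail} give the upper bounds in (a) and (b). For $n<8(q+1)$, the power statements are vacuous once $C$ is large.

For (d), observe that for $i\le t$ and $v\in V_t$ we have $v_i^2\le h_i|v_{\le i}|^2\le h_i|v|^2$. Thus $(\Pi_t)_{ii}\le h_i$, and so $|\Pi_tg^{(t)}|^2\le|g|^2\sum_{j=0}^qh_{t-j}$. With $\kappa=1/(4(q+1))$,
\[
D(g)\ge|g|^2\Big(\frac n2-(q+1)\sum_{t=1}^nh_t\Big)\ge\frac{n|g|^2}4\ge\frac{n\rho^2}4 .
\]
Hence $\Delta(\gamma^\rho_{[q]})\ge|\rho|/2$, and Lemma \ref{lm:test} applies again. \qed

\subsection{Completion of the proof of Theorem \ref{th:rank}}

The case $p>r(\gamma)$ was proved in Section \ref{sec:hide}. Let $p\le r(\gamma)$, and put
\[
J_m(s)=\max\big\{\sv_p(\Hank_m(\gamma-s\delta)),\ \lambda_{\max}(\Toep_m(\gamma))-s\big\}.
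\]
This function is continuous in $s$ and nondecreasing in $m$. For each $s\in[0,K]$, it is positive for some $m$. When $s\ge\|f\|_\infty$, this follows from the rank assumption. When $s<\|f\|_\infty$, it follows from the standard fact that $\lambda_{\max}(\Toep_m(\gamma))\uparrow\|f\|_\infty$. By compactness, there are $m$ and $\Delta_0>0$ with $J_m\ge\Delta_0$ on $[0,K]$. Thus $\Delta(\gamma_{[q]})\ge\Delta_0$ for every design and every $q\ge2m$. Since $f$ is bounded, $\gamma$ is square summable, and we may fix $q$ with $56\sqrt{m+1}\,\tail_q(\gamma)\le\Delta_0$.

To remove the dependence on $\gamma$, let $\varphi_{n,j}$ be the maximum of the tests $\varphi^{m',q',j^{-3}}$ over $2\le2m'\le q'\le j$. Its size is at most $1/j$. Let $j=j_n\to\infty$ so slowly that $n\ge8(j+1)$ and all the corresponding constants satisfy $C_2n^{-1/2}\le1/j$. This choice depends only on $p$, $K$ and $M_4$. Once $j_n\ge\max(q,1/\Delta_0)$, Lemma \ref{lm:test} gives $\pow(\varphi_{n,j_n},\gamma)\ge1-j_n^{-3}$. \qed

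\section{Conclusion and further discussion}

Under known bounds on the covariance and kurtosis, a test that is valid for all predetermined regressors can detect a stationary error process at all fixed designs exactly when the fixed number of regressors is at most $r(\gamma)$. For MA or AR correlation at a given lag, the last admissible regressor slows the rate from $n^{-1/2}$ to $n^{-1/4}$. When $p/n\to c\in(0,1)$, no such test has nontrivial asymptotic worst-case power against any process covered by Theorem \ref{th:many}(a). One must then restrict the feedback, or give up power at some designs. For fixed $p$, Theorem \ref{th:rate}(d) shows that it is enough to give up the designs with large average sequential leverage, a quantity that can be computed from $\X$.

Our tests are built to show that the lower bounds are sharp. Their constants are conservative and depend on $p$, and we have not studied their computation or their numerical performance. They use $K$, which is unavoidable for $p\ge2$ by Remark \ref{rem:K}. The exact local power at the $n^{-1/4}$ boundary remains open.

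\end{document}
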